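# A SHORT PROOF OF THE STRONG UNIVERSAL CONSISTENCY OF NEAREST NEIGHBOR REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

We give short proofs of the two theorems of Devroye, Györfi, Krzyżak and Lugosi on the $k$–nearest neighbor regression estimate: the equivalence of the modes of $L_1$ convergence for bounded responses, with the stated exponential bound, and strong universal consistency. A single deterministic covering inequality controls the bias, the fluctuations and the effect of large responses. A further argument based on the same inequality removes the condition $k/\log n\to\infty$.

*AMS subject classification.* Primary 62G05.

*Key words and phrases.* Nearest neighbor estimate, strong universal consistency, distance ties, exponential inequality.

## 1. Introduction.

Suppose that $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ are i.i.d. in $\mathcal R^d\times\mathcal R$, with $\mathbf E|Y|<\infty$. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E(Y\mid X=x)$. The nearest neighbor estimate of $m(x)$ averages the responses at the $k$ points among $X_1,\dots,X_n$ that are closest to $x$, where $k=k_n\in\{1,\dots,n\}$.

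Since $\mu$ is arbitrary, distances may tie. We use the randomized rule of Devroye, Györfi, Krzyżak and Lugosi (1994), cited below as DGKL. Let $Z,Z_1,Z_2,\dots$ be independent uniform $[0,1]$ variables, independent of everything else. Put $U=(X,Z)$ and $U_i=(X_i,Z_i)$, and let $\nu$ be the law of $U$. Closeness to $u=(x,z)$ is decided by ordering the points $(x',z')$ lexicographically according to
$$\big(\|x'-x\|,\ |z'-z|\big).$$
The ties that remain among the data have probability zero and are settled by index. Let $A_i$ be the set of all $u$ that have $U_i$ among their $k$ nearest neighbors in $U_1,\dots,U_n$. The estimate and its error are
$$m_n(u)=\frac1k\sum_{i=1}^nY_iI_{\{u\in A_i\}},\qquad J_n=\|m_n-m\|_1.$$
Here $\|\cdot\|_1$ is the norm of $L_1(\nu)$, and functions of $x$ are regarded as functions of $u$.

The following is known about $J_n$ under the conditions
$$k\to\infty,\qquad k/n\to0.\tag{1}$$

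1. Stone (1977) proved convergence *in probability* for all distributions, using another treatment of ties.
2. Devroye and Györfi (1985) and Zhao (1987) proved *almost sure* convergence for bounded $Y$ when $X$ has a density.
3. DGKL dispensed with the density (Theorem 1 below). For $k/\log n\to\infty$ they also dispensed with boundedness (Theorem 2).
4. The accounts in Devroye, Györfi and Lugosi [(1996), Chapter 11] and Györfi, Kohler, Krzyżak and Walk [(2002), Chapter 23] follow the same route. So does the extension to classification in certain metric spaces by Kumari and Pestov (2024).

That route passes through the geometry twice. For bounded $Y$, a covering lemma for $\nu$ is combined with the differentiation theorem for measures and two concentration bounds. For unbounded $Y$, a second, random family of cones is built at the data points. Each cone is cut off at its $k$th data point, and a tail bound is proved for the measure of every piece.

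Our main simplification is that the second construction is unnecessary. Outside *one* random set, common to all $i$, the cell $A_i$ lies in a set already controlled by the deterministic covering lemma. The expected measure of the exceptional set is a binomial probability. This reduces Theorem 2 to a few lines. For Theorem 1, the same lemma replaces the differentiation theorem, and one concentration bound suffices. No result from the nearest neighbor literature is assumed. Section 4, which is not needed for either theorem, shows that (1) alone gives strong universal consistency.

Several ingredients are borrowed. The cones and the approximation by continuous functions go back to Stone (1977). Lemma 1 is a version of the covering lemmas of Devroye and Györfi (1985) and DGKL, and the comparison with balls of mass $k/n$ is taken from DGKL. The martingale step is the method of Yurinskii (1974) and Pinelis and Sakhanenko (1985). The truncation of $Y$ is as in Györfi (1991). Balls of mass $2k/n$ are a familiar device; see, for example, Chaudhuri and Dasgupta (2014). Closest to our Lemma 2 is a bound of Györfi, Pestov, Walk and Weiss (2026), who use such balls, in the absence of ties, to control the *expected* measure of a cell. They also study the function called $c$ below.

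## 2. The equivalence theorem.

A cone of angle $\pi/6$ consists of the origin and all vectors whose angle with a given axis is at most $\pi/6$. Let $\gamma_d$ be the least number of such cones needed to cover $\mathcal R^d$.

**THEOREM 1 (DGKL).** *For the estimate $m_n$, the following four properties of the sequence $k$ are equivalent.*

(a) *Whenever $|Y|\le M<\infty$ and $\varepsilon>0$, we have, for all sufficiently large $n$,*
$$\mathbf P\{J_n>\varepsilon\}\le\exp\big[-n\varepsilon^2/(8M^2\gamma_d^2)\big].$$

(b) *Whenever $Y$ is bounded, $J_n\to0$ almost surely.*

(c) *Whenever $Y$ is bounded, $J_n\to0$ in probability.*

(d) *Condition* (1) *holds.*

REMARK 1 (Dimension). The proof also gives (a) with $11(2\gamma_d+1)$ in place of $8\gamma_d^2$. This is an improvement for every $d\ge2$.

REMARK 2 (The constant). The covering lemma of DGKL carries the factor $2\gamma_d$ but is applied with $\gamma_d$, so their argument as printed gives a number larger than 8 in (a). We prove (a) as stated. If the value of the constant is of no interest, Step 3 below can be replaced by one application of the bounded difference inequality of McDiarmid (1989).

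PROOF OF THEOREM 1. The Borel–Cantelli lemma leads from (a) to (b), and (c) follows from (b).

Assume (c). Then $\mathbf EJ_n\to0$ for bounded $Y$, because $J_n\le2M$. If $Y$ is a symmetric random sign independent of $X$, then $m=0$ and $km_n(u)$ is distributed as a sum of $k$ independent signs. Hence $\mathbf EJ_n\ge1/k$, which forces $k\to\infty$. Next let $X$ have an atom $x_0$ of mass $\delta\in(0,1)$, and take $Y=I_{\{X=x_0\}}$. Since $m_n\le k^{-1}\sum_{i\le n}Y_i$, we have $\mathbf EJ_n\ge\delta(1-n\delta/k)$. Thus $\limsup k/n\le\delta$ for every $\delta$, and (d) holds.

To derive (a) from (d), we measure closeness by probability. For $u=(x,z)$ and $v=(x',z')$, let $p(u,v)$ be the probability that $U$ is at least as close to $u$ as $v$ is. With $r=\|x'-x\|$,
$$p(u,v)=\mathbf P\{\|X-x\|<r\}+\mathbf P\{\|X-x\|=r\}\,\mathbf P\{|Z-z|\le|z'-z|\}.$$
When $v$ is drawn from $\nu$, this has the form $F(R-)+(F(R)-F(R-))V$, where $R$ has distribution function $F$ and $V$ is an independent uniform variable. This is the randomized probability integral transform, which is uniform on $[0,1]$ [see, e.g., Rüschendorf (2009)]. So the "balls" $S_a(u)=\{v:p(u,v)\le a\}$ satisfy
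$$\nu(S_a(u))=a,\qquad 0<a\le1.\tag{2}$$
Since $p(u,\cdot)$ is nondecreasing in the order of closeness to $u$, the data points in $S_a(u)$ form an initial segment of the ordered data.

All the geometry that we need is in the next lemma.

**LEMMA 1.** *Put $\gamma=3$ if $d=1$ and $\gamma=2\gamma_d+1$ if $d\ge2$. For every $v$ and every $a>0$,*
$$\nu\{u:v\in S_a(u)\}\le\gamma a.$$

PROOF. We can write $\mathcal R^d\setminus\{0\}$ as a union of $\kappa=\gamma-1$ Borel sets $C$, within each of which all angles are strictly less than $\pi/3$. For $d=1$, take the two half-lines. For $d\ge2$, two vectors in a cone of angle $\pi/6$ can attain the angle $\pi/3$ only if their components orthogonal to the axis point in opposite directions. It is therefore enough to split each cone in two by the sign of the first nonzero coordinate of that component, putting the axis in either half. If $x,x'\in C$ and $\|x'\|\le\|x\|$, then
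$$\|x-x'\|^2<\|x\|^2+\|x'\|^2-\|x\|\|x'\|\le\|x\|^2.\tag{3}$$

Translate so that $v=(0,w)$. Put $s=\mu(\{0\})$ and $F_C(r)=\mu\{x'\in C:\|x'\|\le r\}$. The points $(0,z')$ with $z'$ between $z$ and $w$ are at least as close to $u=(x,z)$ as $v$ is, so $p(u,v)\ge s|z-w|$. For $x\in C$, inequality (3) improves this to
$$p(u,v)\ge s|z-w|+F_C(\|x\|).$$

Thus $p(u,v)\le a$ confines $z$ to the interval $\Lambda=\{z\in[0,1]:s|z-w|\le a\}$, whose length $\ell\le1$ satisfies $s\ell\le2a$. Also, $\mu\{x\in C:F_C(\|x\|)\le t\}\le t$ for all $t\ge0$. For fixed $z\in\Lambda$, the set of $x$ with $p(u,v)\le a$ therefore has $\mu$-measure at most $s+\kappa(a-s|z-w|)$. Integrate over $\Lambda$, using $\kappa\ge2$ and $\int_\Lambda|z-w|\,dz\ge\ell^2/4$:
$$\nu\{u:p(u,v)\le a\}\le\kappa a\ell+s\ell(1-\ell/2)\le\kappa a\ell+a(2-\ell)\le(\kappa+1)a.\qquad\square$$

We have $\gamma_1=2$, and $\gamma_d\ge4$ for $d\ge2$, because no cone contains two of the $2d$ signed coordinate vectors. Hence, in every dimension,
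$$4\gamma\le3\gamma_d^2.\tag{4}$$
Now assume (d) and $|Y|\le M$. We may suppose that $\varepsilon<2M$.

*Step 1: A majorant.* Let $a=k/n$ and $\xi_i(u)=I_{\{U_i\in S_a(u)\}}$. The data points in $S_a(u)$ and the $k$ nearest neighbors of $u$ are initial segments of the same list, so they differ in exactly $|\sum_i\xi_i(u)-k|$ members. Consequently,
$$J_n\le H_n:=\Big\|\frac1k\sum_{i=1}^nY_i\xi_i-m\Big\|_1+M\Big\|\frac1k\sum_{i=1}^n\xi_i-1\Big\|_1.\tag{5}$$

*Step 2: Its mean.* Put $T_af(u)=a^{-1}\int_{S_a(u)}f\,d\nu$. By (2), for fixed $u$ the two normalized sums in (5) have means $T_am(u)$ and 1, and variances at most $M^2/k$ and $1/k$. Lemma 1 and Fubini's theorem give $\|T_af\|_1\le\gamma\|f\|_1$. So, for any bounded continuous $g$ on $\mathcal R^d$,
$$\mathbf EH_n\le\frac{2M}{\sqrt k}+\|T_am-m\|_1\le\frac{2M}{\sqrt k}+\|T_ag-g\|_1+(\gamma+1)\|m-g\|_1.$$
Once $a<\mathbf P\{\|X-x\|<\delta\}$, every $(x',z')\in S_a(u)$ has $\|x'-x\|<\delta$. Hence $T_ag(u)\to g(x)$ for $x$ in the support of $\mu$, and $\|T_ag-g\|_1\to0$ by bounded convergence. Such functions $g$ are dense in $L_1(\mu)$, so $\mathbf EH_n\to0$.

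*Step 3: Its fluctuations.* Let $c(v)=a^{-1}\nu\{u:v\in S_a(u)\}$. Lemma 1 says that $c\le\gamma$, while (2) and Fubini's theorem give $\mathbf Ec(U)=1$. Thus $\mathbf Ec(U)^2\le\gamma$.

Put $Q=nH_n/(2M)$, and define $Q_i$ in the same way with the $i$th term left out of both sums in (5). By the triangle inequality,
$$|Q-Q_i|\le(n/k)\|\xi_i\|_1=c(U_i).$$
Let $\mathbf E_i$ denote expectation given $(U_j,Y_j)$, $j\le i$, and set $V_i=\mathbf E_i(Q-Q_i)$. Then $|V_i|\le c(U_i)$. Since $\mathbf E_iQ_i=\mathbf E_{i-1}Q_i$,
$$Q-\mathbf EQ=\sum_{i=1}^n(V_i-\mathbf E_{i-1}V_i).$$
Let $0<t\le1$ and $\lambda=2t/(3\gamma)$. The inequality $e^y\le1+y+0.64y^2$, valid for $|y|\le2/3$, yields
$$\mathbf E_{i-1}e^{\lambda V_i}\le\exp\big(\lambda\mathbf E_{i-1}V_i+0.64\lambda^2\gamma\big).$$
Hence $\mathbf Ee^{\lambda(Q-\mathbf EQ)}\le\exp(0.64n\lambda^2\gamma)$, and by Markov's inequality
$$\mathbf P\{J_n>\mathbf EH_n+2Mt\}\le\exp\big(-n\lambda t+0.64n\lambda^2\gamma\big)\le\exp\big(-0.38nt^2/\gamma\big).$$
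For large $n$ we may take $t=(\varepsilon-\mathbf EH_n)/(2M)$. By (4),
$$\mathbf P\{J_n>\varepsilon\}\le\exp\Big[-\frac{0.38\,n(\varepsilon-\mathbf EH_n)^2}{4M^2\gamma}\Big]\le\exp\Big[-\frac{0.38\,n(\varepsilon-\mathbf EH_n)^2}{3M^2\gamma_d^2}\Big].$$
As $\mathbf EH_n\to0$ and $0.38/3>1/8$, this proves (a). The first inequality also gives Remark 1. $\square$

## 3. Strong universal consistency.

We turn to responses that are only integrable.

**THEOREM 2 (DGKL).** *Let $k/\log n\to\infty$ and $k/n\to0$. Then $J_n\to0$ almost surely whenever $\mathbf E|Y|<\infty$.*

It suffices to know that no observation has much more than its share of influence.

**LEMMA 2.** *Under the conditions of Theorem 2,*
$$\limsup_{n\to\infty}\frac nk\max_{i\le n}\nu(A_i)\le2\gamma\quad\text{a.s.}$$

PROOF. Take $n$ so large that $a=2k/n\le1$. Let $D_n$ be the set of $u$ for which $S_a(u)$ contains fewer than $k$ data points. If $u\notin D_n$, all $k$ nearest neighbors of $u$ lie in $S_a(u)$. Thus, for all $i$ simultaneously,
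$$A_i\subset\{u:U_i\in S_a(u)\}\cup D_n,$$
and Lemma 1 gives
$$\frac nk\max_{i\le n}\nu(A_i)\le2\gamma+n\nu(D_n).$$
By (2) and Fubini's theorem, with $B$ binomial $(n,a)$,
$$\mathbf E\nu(D_n)=\mathbf P\{B<k\}\le2^k\mathbf E2^{-B}=2^k(1-k/n)^n\le(2/e)^k.$$
Since $k/\log n\to\infty$, the series $\sum_nn\nu(D_n)$ has finite expectation. Its terms therefore tend to zero almost surely. $\square$

PROOF OF THEOREM 2. Write $Y=Y'+Y''$ with $Y'=YI_{\{|Y|\le L\}}$, and let $J_n'$ be the error for the response $Y'$. Both the estimate and the regression function are linear in the response, so
$$J_n\le J_n'+\frac1k\sum_{i=1}^n|Y_i''|\,\nu(A_i)+\mathbf E|Y''|.\tag{6}$$
Theorem 1, Lemma 2 and the strong law of large numbers give $\limsup J_n\le(2\gamma+1)\mathbf E|Y''|$ almost surely. Let $L\to\infty$ through the integers. $\square$

## 4. Removing the logarithmic condition.

Both theorems of DGKL are now proved. The logarithm entered only because Lemma 2 bounds the largest cell, whereas (6) involves a weighted sum of cell measures. Treating that sum directly gives a stronger result, which appears to be new.

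**THEOREM 3.** *Condition* (1) *is necessary and sufficient for $J_n\to0$ to hold almost surely for every distribution with $\mathbf E|Y|<\infty$.*

We truncate along a geometric subsequence, as in Etemadi (1981). For related uses of truncation and variance bounds in regression, see Walk (2005, 2010) and Hansmann, Kohler and Walk (2019). We also need the Efron–Stein inequality in the following form [Boucheron, Lugosi and Massart (2013), Theorem 3.1]. If $G$ and $G^{(j)}$ are square integrable functions of finitely many independent variables, and $G^{(j)}$ does not depend on the $j$th variable, then
$$\operatorname{Var}G\le\sum_j\mathbf E\big(G-G^{(j)}\big)^2.\tag{7}$$

PROOF OF THEOREM 3. Necessity is contained in Theorem 1. For sufficiency, by (6) and Theorem 1, it is enough to show that every integrable $Y\ge0$ satisfies
$$\limsup_{n\to\infty}\frac1k\sum_{i=1}^nY_i\nu(A_i)\le4\gamma\,\mathbf EY\quad\text{a.s.}\tag{8}$$

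Let $N$ run through the powers of 2, and let $N<n\le2N$. For $i\le2N$ define the following functions of $u$:
$$t_i=Np(u,U_i),\qquad r_i=\#\{j\le N:t_j<t_i\}.$$
If $u\in A_i$, then $r_i<k$, so either $t_i\le2k$ or $r_i<t_i/2$. Moreover, $\sum_N2N\,\mathbf P\{Y>N\}\le4\mathbf EY$. Hence, almost surely, for all large $N$ we have $Y_i=\bar Y_i:=Y_iI_{\{Y_i\le N\}}$ for every $i\le2N$. For such $N$, Lemma 1 gives
$$\frac1k\sum_{i=1}^nY_i\nu(A_i)\le\frac{2\gamma}N\sum_{i=1}^{2N}Y_i+\frac{G_N}k,\qquad G_N=\int\sum_{i=1}^{2N}\bar Y_iI_{\{r_i<t_i/2\}}\,d\nu.$$
The variable $G_N$ does not involve $k$. Since $k\to\infty$, (8) follows once we show that the sequence $G_N$ is almost surely bounded.

*The mean.* Let $\phi_i=I_{\{r_i<t_i/2+1\}}$, and let $R_i$ be the rank of $U_i$ among $U_1,\dots,U_{2N}$ in order of closeness to $u$. Fix $u$ and condition on $(U_i,Y_i)$. Then $r_i$ and $R_i-1$ are binomial with success probability $t_i/N$. The former has at least $N-1$ trials and the latter has $2N-1$. So the conditional mean of $\phi_i\le2^{t_i/2+1-r_i}$ is at most $4(2/e)^{t_i/2}$, and that of $R_i^6$ is at most a constant times $(1+t_i)^6$. By the Cauchy–Schwarz inequality, there is an absolute constant $K$ such that
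$$\mathbf E\big(R_i^3\phi_i\mid U_i,Y_i\big)\le K(1+t_i)^{-4}.$$
Whatever the value of $U_i$, Lemma 1 gives
$$\int(1+t_i)^{-2}\,d\nu=\int_0^\infty\frac{2\,\nu\{u:t_i\le t\}}{(1+t)^3}\,dt\le\frac\gamma N.\tag{9}$$
Combining the last two bounds, we obtain
$$\mathbf E\int\sum_{i=1}^{2N}\bar Y_i^{\,q}(1+t_i)^2R_i^3\phi_i\,d\nu\le2K\gamma\,\mathbf E\bar Y_1^{\,q},\qquad q=1,2.\tag{10}$$
In particular, $\mathbf EG_N\le2K\gamma\,\mathbf EY$.

*The variance.* Obtain $G_N^{(j)}$ from $G_N$ by omitting observation $j$ from the sum and from all counts $r_i$. This deletes term $j$. Any other term $i$ can change only if $t_j<t_i$ and $\phi_i=1$. Hence
$$\big|G_N-G_N^{(j)}\big|\le\int\sum_{i:R_i\ge R_j}\bar Y_i\phi_i\,d\nu.$$
All indices in this sum have $t_i\ge t_j$. The Cauchy–Schwarz inequality, applied jointly in $u$ and $i$, gives
$$\big(G_N-G_N^{(j)}\big)^2\le\bigg(\int\sum_{i=1}^{2N}\frac{d\nu}{R_i^2(1+t_j)^2}\bigg)\bigg(\int\sum_{i:R_i\ge R_j}\bar Y_i^2(1+t_i)^2R_i^2\phi_i\,d\nu\bigg).$$
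The ranks are distinct, so by (9) the first factor is at most $2\gamma/N$. When the second factor is summed over $j$, each $i$ occurs $R_i$ times. Therefore (7) and (10) yield
$$\sum_N\operatorname{Var}G_N\le4K\gamma^2\,\mathbf E\Big(Y^2\sum_{N\ge Y}\frac1N\Big)\le8K\gamma^2\,\mathbf EY<\infty.$$
Thus $G_N-\mathbf EG_N\to0$ almost surely. Since the means are bounded, so is the sequence $G_N$, and (8) follows. $\square$
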